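# How far can a sample overstate inequality? The bias of empirical Lorenz and Gini curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical integrated quantiles have a bias of known sign, but the sign is lost when they are divided by the sample mean to form Lorenz and Gini curves. We ask when, and by how much, a sample can overstate inequality on average. Under simple random sampling it cannot do so, at any sample size or probability level, if the logarithm of income has a log-concave distribution function. This covers the standard parametric income models, and the condition admits a converse. For arbitrary populations, we compute the exact worst-case overstatement of every rank-dependent inequality measure. In particular, the expected sample top share is at most $C_*\approx1.3864$ times the population share, and this constant is best possible. We also characterize the measures that are never overstated, both under simple random sampling and without any specific sampling design.

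## 1 Introduction

Samples are widely believed to look more equal than the populations they come from. For integrated quantiles this is a theorem. Gribkova, Wang and Zitikis (2025, Section 5) show that if $F_n$ is an unbiased estimator of the cumulative distribution function (cdf) $F$, then under mild integrability conditions $\int_0^pF_n^{-1}(u)\,du$ is non-negatively biased, whatever the sampling design.

Inequality, however, is measured relative to the mean $\mu$. The quantities of interest are the Lorenz curve, the top share and the Gini curve:
$$
\mathrm{LC}(p)=\frac1\mu\int_0^pF^{-1}(u)\,du,\qquad \mathrm{TS}(q)=1-\mathrm{LC}(1-q),\qquad \mathrm{GC}(p)=1-\mathrm{LC}(p)-\mathrm{LC}(1-p).
$$
In their empirical versions the random denominator contributes a second bias, which may outweigh the first. Gribkova, Wang and Zitikis (2025, Sections 7.3 and 7.4) therefore leave the sign undetermined for both curves.

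The closest earlier work is by Arnold and Villaseñor (2015). They give sufficient conditions for a positive bias of the sample Lorenz curve, verify them for several parent distributions, and exhibit a negative bias. We know that work only through its summary, so we claim no single parametric family as new. Taleb and Douady (2015) study the downward bias of top shares (see Note 3.1). Baydil et al. (2025) and Vila and Saulo (2026) use Laplace transforms to express the bias of Gini-type statistics, and prove that their $U$-statistic versions are unbiased for gamma populations.

One question seems not to have been asked: *since a sample can overstate inequality on average, how large can the overstatement be?* We answer it exactly, for every sample size. We also identify a large class of populations, and all the rank-dependent measures, for which overstatement is impossible.

## 2 An overview

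Let $\mathcal F$ be the class of cdf's on $(0,\infty)$ with finite means, and write $\bar F=1-F$. Throughout, $F_n$ is the empirical cdf of a simple random sample (SRS), that is, of independent $X_1,\dots,X_n\sim F\in\mathcal F$. The subscript $n$, as in $\mu_n$ and $\mathrm{LC}_n$, means that $F$ has been replaced by $F_n$. We set
$$
\mathrm{Bias}_n(p)=\mathbb E\big(\mathrm{LC}_n(p)\big)-\mathrm{LC}(p),
$$
so that a negative bias is an overstatement of inequality.

In Section 3 we give a shape condition under which the bias is non-negative, together with a converse. In Section 4 we drop all shape conditions and find the worst case. In Section 5 we characterize the normalized $L$-functionals whose bias is always non-negative. Section 6 concludes. Longer proofs and auxiliary lemmas are in Appendix A.

**Note 2.1.** Understatement obeys only the trivial bound $\mathrm{Bias}_n(p)\le p$. Indeed, let $X=\varepsilon^{-2}$ with probability $\varepsilon$, and $X=1$ otherwise. When $\varepsilon\downarrow0$, we have $\mathrm{LC}(p)\to0$ and $\mathbb E(\mathrm{LC}_n(p))\to p$ for every $n$ and $p\in(0,1)$.

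## 3 The Lorenz curve: the sign of the bias

We use the following condition, which says that $\log X$ has a log-concave cdf.

**(C)** For all $x,y>0$ and $\lambda\in(0,1)$, we have $F(x^\lambda y^{1-\lambda})\ge F(x)^\lambda F(y)^{1-\lambda}$.

The next theorem is proved in Appendix A.2.

**Theorem 3.1.** *If $F\in\mathcal F$ satisfies (C), then $\mathrm{Bias}_n(p)\ge0$ for all $n\in\mathbb N$ and $p\in[0,1]$.*

The definitions of TS and GC give the following at once.

**Corollary 3.1.** *If $F\in\mathcal F$ satisfies (C), then $\mathrm{TS}_n(q)$ and $\mathrm{GC}_n(p)$ are non-positively biased for all $n$, $p$ and $q$.*

**Example 3.1 (income models).** A log-concave density has a log-concave cdf (e.g., Bagnoli and Bergstrom, 2005). Hence (C) holds whenever $\log X$ has a log-concave density. Up to location and normalization, these densities include:

- $e^{-ay}$ on a half-line (Pareto) and $e^{-ay^2}$ (lognormal);
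- $\exp(ay-e^{cy})$ (generalized gamma, including gamma, Weibull and inverse gamma);
- $e^{ay}(1+e^{cy})^{-d}$ (generalized beta of the second kind, including Dagum, Singh–Maddala, Fisk and Lomax);
- $e^{ay}(1-e^y)^{b-1}$ on $y<0$, with $b\ge1$ (beta).

Theorem 3.1 applies to all of them whenever the mean is finite.

**Example 3.2 (beta distributions).** Suppose that $X\le1$ has variance $\sigma^2$, and that $1-F^{-1}(1-t)=ct+o(t)$ when $t\downarrow0$, for some $c\ge0$. Then (see Appendix A.3)
$$
n^2\,\mathrm{Bias}_n(1-1/n)\to\frac1\mu\Big(\frac c2-\frac{\sigma^2}{\mu^2}\Big).\tag{3.1}
$$
For the beta$(a,b)$ distribution with $b<1$ we have $c=0$, so the limit is negative. Thus a beta population has non-negative bias for all $n$ and $p$ if and only if $b\ge1$.

Condition (C) is preserved by truncating from above, by taking powers of $X$, and by taking powers of $F$. For smooth cdf's it is the weakest sufficient condition with these invariances, as the next theorem shows. Its proof is in Appendix A.3.

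**Theorem 3.2.** *Let $F$ have a positive and continuously differentiable density on $(0,\infty)$. Then $F$ satisfies (C) if and only if each of the cdf's*
$$
x\mapsto\big(F(x_0x^{1/\gamma})/F(x_0)\big)^\beta,\quad 0\le x\le1,\qquad x_0,\beta,\gamma>0,\tag{3.2}
$$
*has $\mathrm{Bias}_n(p)\ge0$ for all $n$ and $p$.*

**Note 3.1.** Theorem 1 in the arXiv version of Taleb and Douady (2015) asserts that pooling samples increases the expected top share, for every population. By the law of large numbers, this would give $\mathrm{Bias}_n(k/n)\ge0$ for every $F$, which Example 3.2 rules out. The argument there passes from a conditional correlation inequality to an unconditional one. We do not use it.

## 4 The Lorenz and Gini curves: the worst case

It is convenient to treat all rank-dependent measures together. Let $w:(0,1)\to\mathbb R$ be non-increasing and integrable, with $w(1-)$ finite. Define
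$$
R_w(F)=\frac1\mu\int_0^1F^{-1}(u)w(u)\,du,\qquad h(t)=\frac1t\int_{1-t}^1w(u)\,du,\qquad h(0)=w(1-).
$$
Larger values of $R_w$ mean more equality. The function $h$ is continuous and non-decreasing on $[0,1]$. Since $F^{-1}(u)=\int_0^\infty\mathbf 1\{F(x)<u\}\,dx$, Fubini's theorem gives
$$
R_w(F)=\int_0^\infty h(\bar F(x))\,\omega(dx),\qquad \omega(dx)=\frac{\bar F(x)}\mu\,dx,\tag{4.1}
$$
where $\omega$ is a probability measure. We also need a modified Bernstein operator:
$$
\mathcal B_nh(t)=\mathbb E\,h\Big(\frac{N\vee1}n\Big),\qquad N\sim\mathrm{Bin}(n,t).
$$
The corollaries of this section all follow from the next theorem, which is proved in Appendix A.4.

**Theorem 4.1.** *For every $F\in\mathcal F$ and $n\in\mathbb N$,*
$$
\mathbb E\big(R_w(F_n)\big)\ge\int_0^\infty\mathcal B_nh(\bar F(x))\,\omega(dx).\tag{4.2}
$$
*Moreover, fix $t\in(0,1]$, and let $F(x)=(1-t)x^\varepsilon$ on $[0,1)$ and $F(1)=1$. When $\varepsilon\downarrow0$,*
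$$
R_w(F)\to h(t)\quad\text{and}\quad\mathbb E\big(R_w(F_n)\big)\to\mathcal B_nh(t).\tag{4.3}
$$
*Consequently,*
$$
\inf_{F\in\mathcal F}\Big\{\mathbb E\big(R_w(F_n)\big)-R_w(F)\Big\}=\min_{0\le t\le1}\big\{\mathcal B_nh(t)-h(t)\big\}.\tag{4.4}
$$

In the least favourable populations, a fraction $t$ of people share almost everything equally, while the remaining incomes are spread over many orders of magnitude.

**Corollary 4.1 (Lorenz curve).** *For every $p\in(0,1)$ and $n\in\mathbb N$,*
$$
\inf_{F\in\mathcal F}\mathrm{Bias}_n(p)=-\max_{1-p\le t\le1}\Big\{\mathbb E\Big(1\wedge\frac{n(1-p)}{N\vee1}\Big)-\frac{1-p}t\Big\}\ge-\frac{p}{n(1-p)}.
$$
*For fixed $p$, the ratio of the two sides of the inequality tends to $1$ when $n\to\infty$.*

*Proof.* Take $w(u)=\mathbf 1\{u\le p\}$ and $q=1-p$. Then $h=1-\iota$, where $\iota(t)=1\wedge(q/t)$. The difference $\mathcal B_n\iota-\iota$ is non-positive on $[0,q]$ and vanishes at $1$, so (4.4) gives the equality.

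For $t\ge q$ and all $x\in[0,1]$,
$$
\iota(x)\le\frac qt-\frac{q(x-t)}{t^2}+\frac{(x-t)^2}{t^2}.
$$
Indeed, for $x\ge q$ this becomes an identity if the last term is multiplied by $q/x\le1$. On $[0,q]$, the left-hand side is constant and the right-hand side is decreasing. Hence
$$
\mathcal B_n\iota(t)-\iota(t)\le\mathbb E\,\iota(N/n)-\iota(t)\le\frac{1-t}{nt}\le\frac p{nq}.
$$
Finally, for fixed $t\in(q,1)$, Taylor's formula gives $n(\mathcal B_n\iota(t)-\iota(t))\to q(1-t)/t^2$. This limit tends to $p/q$ when $t\downarrow q$. ∎

For instance, when $n=2$ and $p=1/2$, the infimum is $3\cdot2^{-5/3}-1\approx-0.055$.

For small top shares, relative error is more informative. With $\Pi_\lambda$ denoting a Poisson variable with mean $\lambda$, define
$$
C_*=\max_{\lambda>0}\lambda\,\mathbb E\Big(\frac1{\Pi_\lambda\vee1}\Big)=\max_{\lambda>0}\lambda e^{-\lambda}\Big(1+\sum_{j\ge1}\frac{\lambda^j}{j\cdot j!}\Big).
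$$
Numerically $C_*\approx1.3864$, attained at $\lambda_*\approx3.27$.

**Corollary 4.2 (top shares).** *For all $F\in\mathcal F$, $n\in\mathbb N$ and $q\in(0,1)$,*
$$
\mathbb E\big(\mathrm{TS}_n(q)\big)\le C_*\,\mathrm{TS}(q).
$$
*No smaller constant has this property.*

*Proof.* With $\iota$ as above, (4.1) and (4.2) give $\mathrm{TS}(q)=\int\iota(\bar F)\,d\omega$ and $\mathbb E(\mathrm{TS}_n(q))\le\int\mathcal B_n\iota(\bar F)\,d\omega$. By Lemma A.4,
$$
\mathcal B_n\iota(t)\le1\wedge(C_*q/t)\le C_*\iota(t).
$$
For sharpness, apply (4.3) with $q=1/n$ and $t=\lambda_*/n$. Then $\mathcal B_n\iota(t)/\iota(t)=\lambda_*\mathbb E(1/(N\vee1))\to C_*$. ∎

**Corollary 4.3 (Gini curve).** *For all $F\in\mathcal F$, $n\ge2$ and $p\in(0,1)$,*
$$
\mathbb E\big(\mathrm{GC}_n(p)\big)\le\max\{C_*,\,1+2/n\}\,\mathrm{GC}(p).
$$
*The factor is best possible for $n=2$, and also in the limit $n\to\infty$.*

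*Proof.* By symmetry, let $p\le1/2$. The weight $w(u)=\mathbf 1\{u\le p\}-\mathbf 1\{u>1-p\}$ gives $R_w=-\mathrm{GC}(p)$ and $h=-\iota$, where now $\iota(t)=\min\{1,p/t,(1-t)/t\}$. As before, $\mathcal B_n\iota(t)\le1\wedge(C_*p/t)$.

Considering $j<n/2$ and $j\ge n/2$ separately, we get $\iota(j/n)\le(1+2/n)(n-j)/(j+1)$. Also,
$$
\mathbb E\Big(\frac{n-N}{N+1}\Big)=\frac{1-t}t\big(1-(1-t)^n\big)\le\frac{1-t}t.
$$
Thus $\mathcal B_n\iota\le\max\{C_*,1+2/n\}\,\iota$, and (4.2) applies.

Sharpness follows from (4.3). For $n=2$ and $p=1/2$, we have $\mathcal B_2\iota(t)/\iota(t)=t(1+t)\to2$ when $t\uparrow1$. For $n\to\infty$, take $p=1/n$ and $t=\lambda_*/n$. ∎

## 5 $L$-functionals

We now ask which measures are never overstated. Adding a constant to $w$ does not change the bias, so let $w(1-)=0$. To cover arbitrary designs and dependence structures, call a jointly measurable random cdf $\widehat F\in\mathcal F$ *unbiased* for $F$ if $\mathbb E(\widehat F(x))=F(x)$ for all $x$. Sampling without replacement and stationary time series provide examples. The next theorem is proved in Appendix A.5.

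**Theorem 5.1.**

1. *The inequality $\mathbb E(R_w(F_n))\ge R_w(F)$ holds for all $F\in\mathcal F$ and $n\in\mathbb N$ if and only if $h$ is convex.*
2. *The inequality $\mathbb E(R_w(\widehat F))\ge R_w(F)$ holds for all $F\in\mathcal F$ and all unbiased $\widehat F$ if and only if $t\mapsto\sqrt{th(t)}$ is convex.*

**Example 5.1 (integrated Lorenz curve).** For $w(u)=(p-u)^+$ we have $\sqrt{th(t)}=(t-1+p)^+/\sqrt2$. Hence, for every population and every unbiased $\widehat F$,
$$
\mathbb E\int_0^p\widehat{\mathrm{LC}}(u)\,du\ge\int_0^p\mathrm{LC}(u)\,du,\qquad0\le p\le1.
$$
One further integration thus restores the sign that normalization destroys. The case $p=1$ says that the plug-in Gini index is non-positively biased. This amounts to concavity of the index under mixing, for which we claim no novelty (cf. Zagier, 1983).

**Example 5.2 (S-Gini indices).** For $w(u)=\nu(1-u)^{\nu-1}$ with $\nu>1$, we have $h(t)=t^{\nu-1}$. In either sense of Theorem 5.1, the index $1-R_w$ is never overstated if and only if $\nu\ge2$.

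**Note 5.1.** The two criteria differ. The weight $w(u)=(3/2-2u)\mathbf 1\{u<1/2\}$ gives $h(t)=(t-1/2)^+$, which satisfies the first but not the second.

## 6 Conclusion

Dividing an integrated quantile by the sample mean can reverse the sign of its bias. Under SRS the reversal does not occur when log-income has a log-concave cdf. For all populations it is controlled by the one-dimensional problem (4.4), and so is uniformly of order $1/n$ at each fixed level of the Lorenz curve, with no assumption beyond a finite mean. Understatement, by contrast, does not decay uniformly at all.

## Appendix A: Technicalities

### A.1 Auxiliary lemmas

Write $Q=F^{-1}$, $\theta(u)=\int_0^uQ(v)\,dv$ and $M(u)=uQ(u)/\theta(u)$. Let $U$ be uniform on $(0,1)$.

**Lemma A.1.** *Let $F$ satisfy (C). Then $Q$ is continuous on $(0,1)$, and $M$ is non-decreasing with $M\ge1$. For each $u\in(0,1)$, the variable $W=Q(uU)/Q(u)\in(0,1]$ has mean $1/M(u)$, and its cdf satisfies (C).*

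*Proof.* Applying (C) at $Q(u)$ and $Q(v)$ gives $Q(u^\lambda v^{1-\lambda})\le Q(u)^\lambda Q(v)^{1-\lambda}$. Thus $z\mapsto\log Q(e^z)$ is finite and convex on $(-\infty,0)$. Hence $Q$ is continuous, and $Q(uv)/Q(u)$ is non-increasing in $u$ for each $v\in(0,1)$. Integrating over $v$ shows that $\mathbb E(W)=1/M(u)$ is non-increasing. The cdf of $W$ is $x\mapsto\min\{1,F(xQ(u))/u\}$, which satisfies (C). ∎

The variance bound in the next proof is of a kind familiar from reliability theory (Barlow and Proschan, 1975).

**Lemma A.2.** *Let $W\in(0,1]$ have a cdf $H$ satisfying (C). For $s\ge0$, put*
$$
\varphi(s)=\mathbb E(e^{-sW}),\qquad m_s=\mathbb E(We^{-sW})/\varphi(s),\qquad y_s=e^{-s}/\varphi(s).
$$
*Then $m_s$ and $y_s(1-m_s)/m_s^2$ are non-increasing in $s$.*

*Proof.* The case $W\equiv1$ is trivial, so assume $0<m_s<1$. Let $H_s(dx)=e^{-sx}H(dx)/\varphi(s)$, and let $v_s$ be its variance.

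We first show that $H_s$ satisfies (C). To the right of $x_0=\inf\{x:H(x)>0\}$, both cdf's are locally Lipschitz. Integration by parts gives, for almost all $x>x_0$,
$$
\frac{xH_s'(x)}{H_s(x)}=\frac{xH'(x)}{H(x)}\bigg(1+sx\int_0^1e^{sx(1-t)}\frac{H(xt)}{H(x)}\,dt\bigg)^{-1}.
$$
By (C), $xH'(x)/H(x)$ is non-increasing and $H(xt)/H(x)$ is non-decreasing in $x$. So the left-hand side is non-increasing. Together with right-continuity at $x_0$, this gives (C) for $H_s$.

Since $\log H_s(e^z)$ is concave and vanishes at $z=0$, we have $H_s(xt)\le H_s(x)H_s(t)$ for $x,t\in(0,1]$. Multiplying by $x$ and integrating over the unit square yields $I_0-I_1\le I_0I_1$, where
$$
I_0=\int_0^1H_s(x)\,dx=1-m_s,\qquad I_1=\int_0^1xH_s(x)\,dx=\frac{1-m_s^2-v_s}2.
$$
This rearranges to $v_s\le m_s(1-m_s)^2/(2-m_s)$. Now $m_s'=-v_s\le0$ and $(\log y_s)'=m_s-1$. Therefore
$$
\frac d{ds}\log\frac{y_s(1-m_s)}{m_s^2}=-(1-m_s)+v_s\frac{2-m_s}{m_s(1-m_s)}\le0.\qquad∎
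$$

**Lemma A.3.** *Let $n\ge2$ and $K(z)=(n-1)\{(n/(n-1))^z-1\}$. Suppose that real numbers $b>0$ and $1\le x\le M\le r$ satisfy*
$$
b(r+n-1)\ge n\qquad\text{and}\qquad br(r-1)\le M(M-1).
$$
*Then $b(r-K(x))\le M-x$.*

*Proof.* Put $\ell=\log(n/(n-1))\ge1/n$, so that $K(z)=(e^{\ell z}-1)/(e^\ell-1)$. This function is increasing and convex, with $K'=\ell(K+n-1)$ and $K(z)\ge z$ for $z\ge1$. Write $e^t-1=te^{t/2}\chi(t)$, where $\chi(t)=\sinh(t/2)/(t/2)$ is increasing and at least $1$ for $t>0$. Then, for $z>1$,
$$
\frac{K(z)(K(z)-1)}{z(z-1)K'(z)}=\frac{\chi(\ell z)\,\chi(\ell(z-1))}{\chi(\ell)}\ge1.\tag{A.1}
$$

We may assume $r>K(x)$, so that $r=K(z)$ for some $z>x$. Since $bK'(z)=\ell b(r+n-1)\ge1$, bound (A.1) gives
$$
M(M-1)\ge br(r-1)\ge z(z-1).
$$
Hence $z\le M\le r$.

Consider the concave quadratic
$$
\Phi(t)=(t-x)\,r(r-1)-t(t-1)(r-K(x)).
$$
We have $\Phi(r)=r(r-1)(K(x)-x)\ge0$. By (A.1) and convexity of $K$,
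$$
\Phi(z)\ge z(z-1)\big\{(z-x)K'(z)-K(z)+K(x)\big\}\ge0.
$$
Thus $\Phi(M)\ge0$, and so
$$
M-x\ge\frac{M(M-1)}{r(r-1)}(r-K(x))\ge b(r-K(x)).\qquad∎
$$

The last lemma uses an interpolation in the manner of Hoeffding (1956).

**Lemma A.4.** *If $N\sim\mathrm{Bin}(n,t)$, then $nt\,\mathbb E(1/(N\vee1))\le C_*$.*

*Proof.* Put $\lambda=nt$ and $f(j)=1/(j\vee1)$. The second forward differences of $f$ are $\Delta^2f(0)=-1/2$, $\Delta^2f(1)=1/3$, and positive thereafter.

For $m\ge n$ and $0\le x\le\lambda/(m+1)$, let $\pi=(\lambda-x)/m\ge x$. Let $Z_x$ be the sum of independent $\mathrm{Bin}(m,\pi)$ and Bernoulli$(x)$ variables. This interpolates between $\mathrm{Bin}(m,\lambda/m)$ and $\mathrm{Bin}(m+1,\lambda/(m+1))$. For any function $g$,
$$
\frac d{dx}\mathbb E\,g(Z_x)=(\pi-x)\,\mathbb E\,\Delta^2g\big(\mathrm{Bin}(m-1,\pi)\big).\tag{A.2}
$$

Suppose $\lambda\ge9/5$. Then $m\ge2$ and $\pi\ge\lambda/(m+1)\ge3/(2m+1)$. For $g=f$, the last expectation in (A.2) is at least
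$$
(1-\pi)^{m-2}\{(2m+1)\pi-3\}/6\ge0.
$$
Letting $m\to\infty$ gives $\mathbb Ef(N)\le\mathbb Ef(\Pi_\lambda)$, as required.

Suppose $\lambda<9/5$. The function $g=f+\frac12\mathbf 1_{\{0\}}$ is convex, so (A.2) gives
$$
\lambda\mathbb Ef(N)\le\lambda\mathbb Eg(\Pi_\lambda)=\sum_{j\ge1}jg(j-1)\,\mathbb P(\Pi_\lambda=j).
$$
The coefficients $jg(j-1)$ equal $3/2,\,2,\,3/2$ for $j=1,2,3$, and are at most $4/3$ afterwards. Hence
$$
e^\lambda\big(1.38-\lambda\mathbb Eg(\Pi_\lambda)\big)\ge1.38-0.12\lambda-0.31\lambda^2-0.02\lambda^3>0.
$$
Finally, $C_*\ge3e^{-3}\big(1+\sum_{j=1}^83^j/(j\cdot j!)\big)>1.38$. ∎

### A.2 Proof of Theorem 3.1

The function $\mathbb E(\mathrm{LC}_n)$ is linear between the points $k/n$, whereas LC is convex. It therefore suffices to treat $p=k/n$ with $1\le k\le n$. We remove the observations one at a time from the top, and keep the total income already removed as a parameter $T$.

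*Step 1: a stronger statement.* Fix $k$. For $n\ge k$, $u\in(0,1)$ and $T\ge0$, define
$$
A_{n,k}(u,T)=\int_{(0,u)^n}\frac{S_k}{S_n+T}\,du_1\cdots du_n,\qquad A_n=A_{n,n},\qquad V_n(u)=\frac{\theta(uk/n)}{\theta(u)},
$$
where $S_j$ is the sum of the $j$ smallest of $Q(u_1),\dots,Q(u_n)$. We claim that
$$
A_{n,k}(u,T)\ge V_n(u)A_n(u,T)\qquad\text{for all }u\text{ and }T.\tag{A.3}
$$
Taking $T=0$ and $u\uparrow1$ then gives $\mathbb E(\mathrm{LC}_n(k/n))\ge\mathrm{LC}(k/n)$.

For $n=k$, (A.3) is an identity. Let $n>k$, and assume (A.3) for $n-1$. Both sides of (A.3) lie in $[0,u^n]$. It is therefore enough to show that their difference $\Delta(u)$, with $T$ fixed, is non-decreasing.

*Step 2: differentiation.* By Lemma A.1, $Q$ is continuous. Splitting the integrals according to the largest coordinate gives
$$
\partial_uA_{n,k}(u,T)=nA_{n-1,k}(u,T+Q(u)),\qquad\partial_uA_n(u,T)=nA_{n-1}(u,T+Q(u))+nB,
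$$
where
$$
B=\int_{(0,u)^{n-1}}\frac{Q(u)}{S_{n-1}+Q(u)+T}\,du_1\cdots du_{n-1}.
$$
By the induction hypothesis,
$$
\Delta'(u)\ge n(V_{n-1}-V_n)A_{n-1}(u,T+Q(u))-nV_nB-V_n'A_n(u,T).\tag{A.4}
$$

Fix $u$, and put $M=M(u)$ and $x=M(uk/n)$, so that $1\le x\le M$. Since $(\log\theta)'(v)=M(v)/v$ and $M(\cdot)$ is non-decreasing,
$$
\frac{uV_n'}{V_n}=x-M,\qquad\frac{V_{n-1}}{V_n}=\exp\int_{uk/n}^{uk/(n-1)}\frac{M(v)}v\,dv\ge\Big(\frac n{n-1}\Big)^x.
$$

Let $W_1,\dots,W_n$ be independent copies of $W=Q(uU)/Q(u)$. Put $\Sigma_j=W_1+\dots+W_j$ and $\tau=T/Q(u)$, and define
$$
D=\mathbb E\frac{\Sigma_n}{\Sigma_n+\tau},\qquad a=\frac nD\,\mathbb E\frac1{1+\Sigma_{n-1}+\tau},\qquad b=\frac nD\,\mathbb E\frac{W_1}{1+\Sigma_{n-1}+\tau},\qquad r=\frac ab.
$$
Then $A_n(u,T)=u^nD$, and
$$
unB=aA_n(u,T),\qquad unA_{n-1}(u,T+Q(u))=(n-1)bA_n(u,T).
$$
With $K$ as in Lemma A.3, bound (A.4) yields
$$
\frac{u\Delta'(u)}{V_n(u)A_n(u,T)}\ge M-x-b(r-K(x)).\tag{A.5}
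$$

*Step 3: the hypotheses of Lemma A.3.* Since $\Sigma_n\le1+\Sigma_{n-1}$,
$$
b(r+n-1)=\frac nD\,\mathbb E\frac{1+\Sigma_{n-1}}{1+\Sigma_{n-1}+\tau}\ge n.
$$

Next, use $1/z=\int_0^\infty e^{-sz}ds$ and the notation of Lemma A.2, which applies to $W$ by Lemma A.1. We find that $\rho(ds)=nD^{-1}e^{-s\tau}\varphi(s)^nm_s\,ds$ is a probability measure, and that
$$
a=\int\frac{y_s}{m_s}\,\rho(ds),\qquad b=\int y_s\,\rho(ds).
$$
Thus $r$ is the mean of $1/m_s$ under the probability measure $y_s\rho(ds)/b$. Since $1/m_s\ge1/m_0=M$, we have $r\ge M$. By Jensen's inequality and Lemma A.2,
$$
br(r-1)\le\int\frac{y_s(1-m_s)}{m_s^2}\,\rho(ds)\le\frac{1-m_0}{m_0^2}=M(M-1).
$$
Lemma A.3 now shows that the right-hand side of (A.5) is non-negative. This completes the induction. ∎

### A.3 Proofs of statement (3.1) and Theorem 3.2

*Proof of (3.1).* Put $Y=1-\max_iX_i$ and $d=\mu_n/\mu-1$. The ratio $(1-Q(1-t))/t$ is bounded and tends to $c$ when $t\downarrow0$. Hence $n\mathbb E(Y)\to c$ and $\mathbb E(Y^2)=O(n^{-2})$.

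We have $n\mu\,\mathrm{TS}_n(1/n)=(1-Y)/(1+d)$. This is at most $n\mu$, and the event $|d|>1/2$ has exponentially small probability. Outside that event, it equals $1-Y-d+d^2+O(|d|^3+Y|d|)$, and the error term has mean $O(n^{-3/2})$. Therefore
$$
n\mu\,\mathbb E\big(\mathrm{TS}_n(1/n)\big)=1-\frac cn+\frac{\sigma^2}{n\mu^2}+o(1/n).
$$
Subtracting this from $n\mu\,\mathrm{TS}(1/n)=1-c/(2n)+o(1/n)$ gives (3.1). ∎

*Proof of Theorem 3.2.* If $F$ satisfies (C), then so does every cdf (3.2), and Theorem 3.1 applies.

Otherwise, $\psi(y)=\log F(e^y)$ has $\kappa=\psi''(y_0)>0$ at some $y_0=\log x_0$. Put $\eta=\psi'(y_0)>0$. The cdf (3.2) is that of $e^{-\gamma Z}$, where $Z\ge0$ satisfies
$$
\mathbb P(Z\le z)=1-e^{\beta(\psi(y_0-z)-\psi(y_0))}=Az-Bz^2/2+o(z^2),\qquad z\downarrow0,
$$
with $A=\beta\eta$ and $B=\beta\kappa+\beta^2\eta^2$. Thus (3.1) holds with $c=\gamma/A$.

When $\gamma\to\infty$,
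$$
\mathbb E(e^{-\gamma Z})=\gamma\int_0^\infty e^{-\gamma z}\,\mathbb P(Z\le z)\,dz=\frac A\gamma-\frac B{\gamma^2}+o(\gamma^{-2}).
$$
Using this at $\gamma$ and $2\gamma$ gives
$$
\frac c2-\frac{\sigma^2}{\mu^2}\to1-\frac{3B}{4A^2}=\frac14-\frac{3\kappa}{4\beta\eta^2}.
$$
Choose $\beta<3\kappa/\eta^2$, and then $\gamma$ large. By (3.1), $\mathrm{Bias}_n(1-1/n)<0$ for all large $n$. ∎

### A.4 Proof of Theorem 4.1

Adding a constant to $w$, we may assume $h\ge0$. The first step is the classical Laplace representation of a ratio, used for Gini-type statistics by Baydil et al. (2025) and Vila and Saulo (2026), and in tilted form in arXiv:2512.14983.

Let $\varphi(s)=\mathbb E(e^{-sX})$, and let $G_s(dx)=e^{-sx}F(dx)/\varphi(s)$ have mean $m_s$. Put $\omega_s(dx)=\bar G_s(x)\,dx/m_s$ and
$$
h_n(t)=\mathbb E\,h\Big(\frac{1+\mathrm{Bin}(n-1,t)}n\Big).
$$
The function $h_n$ is non-decreasing, and $\mathbb E\{(N/n)h(N/n)\}=th_n(t)$ for $N\sim\mathrm{Bin}(n,t)$.

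Apply (4.1) to $F_n$, and write $1/\mu_n=n\int_0^\infty e^{-s(X_1+\dots+X_n)}ds$. Tonelli's theorem gives
$$
\mathbb E\big(R_w(F_n)\big)=\int_0^\infty n\varphi(s)^nm_s\int_0^\infty h_n(\bar G_s(x))\,\omega_s(dx)\,ds.\tag{A.6}
$$

We make two comparisons. First, $G_s(x)\le F(x)/\varphi(s)$, so
$$
h_n(\bar G_s(x))\ge h_n\big((1-F(x)/\varphi(s))^+\big),
$$
and the right-hand side is non-increasing in $x$. Second, the density $d\omega_s/d\omega$ is proportional to $\mathbb E(e^{-sX}\mid X>x)$, which is also non-increasing in $x$. After the first comparison, Chebyshev's association inequality therefore shows that replacing $\omega_s$ by $\omega$ cannot increase the inner integral.

Now substitute $v=\varphi(s)$. It decreases from $1$ to $0$, with $dv=-\varphi(s)m_s\,ds$. We obtain
$$
\mathbb E\big(R_w(F_n)\big)\ge\int_0^\infty\int_0^1nv^{n-1}h_n\big((1-F(x)/v)^+\big)\,dv\,\omega(dx).
$$

To identify the inner integral, take $n$ independent uniform variables. Let $V$ be their maximum, which has density $nv^{n-1}$, and let $N$ be the number exceeding $F(x)$. Given $V=v$, the variable $N\vee1$ has the law of $1+\mathrm{Bin}(n-1,(1-F(x)/v)^+)$. So the inner integral equals $\mathcal B_nh(\bar F(x))$, which proves (4.2).

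For the cdf in (4.3), $\bar F\to t$ on $(0,1)$, and so $R_w(F)\to h(t)$ by (4.1). Construct the sample by letting $X_i=1$ with probability $t$, and $X_i=U_i^{1/\varepsilon}$ otherwise, with independent uniform $U_i$. Let $N$ count the ones. Almost surely, when $\varepsilon\downarrow0$, exactly $N\vee1$ of the ratios $X_i/\max_jX_j$ equal $1$, and the others tend to $0$. By scale invariance, $R_w(F_n)\to h((N\vee1)/n)$. Bounded convergence gives (4.3).

Equation (4.4) follows from (4.1)–(4.3) and continuity in $t$. ∎

### A.5 Proof of Theorem 5.1

*Part 1.* If $h$ is convex, then $\mathcal B_nh(t)\ge\mathbb Eh(N/n)\ge h(t)$, and (4.4) applies.

For the converse we use the parabola argument of Bajšanski and Bojanić (1964). If $h$ is not convex, it exceeds its chord $l$ somewhere on an interval $[a,b]$. For small $\delta>0$, the function $h(t)-l(t)-\delta(t-a)(b-t)$ attains its maximum over $[a,b]$ at an interior point $t_0$. Thus, on $[a,b]$, $h$ lies below a quadratic with leading coefficient $-\delta$, with equality at $t_0$. Binomial tail bounds give
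$$
\mathcal B_nh(t_0)\le h(t_0)-\delta t_0(1-t_0)/n+O(e^{-cn})
$$
for some $c>0$. Hence (4.4) is negative for large $n$.

*Part 2.* Put $g(t)=th(t)$, and suppose that $\sqrt g$ is convex. The mean $\widehat\mu$ of $\widehat F$ satisfies $\mathbb E(\widehat\mu)=\mu$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb E\,\frac{g(1-\widehat F(x))}{\widehat\mu}\ge\frac1\mu\Big(\mathbb E\sqrt{g(1-\widehat F(x))}\Big)^2\ge\frac{g(\bar F(x))}\mu.
$$
Integrating over $x$ proves sufficiency.

Conversely, applying the assumed inequality to two-valued $\widehat F$ shows that $R_w$ is convex on $\mathcal F$. For $t\in(0,1]$, $m\ge1$ and large $L$, consider the survival function
$$
\bar F=\mathbf 1_{[0,1/L)}+t\,\mathbf 1_{[1/L,1)}+\frac{m-t}L\,\mathbf 1_{[1,L)}.
$$
It is affine in $(t,m)$. Since $h(0)=0$, equation (4.1) gives $R_w(F)\to g(t)/m$ when $L\to\infty$. So $g(t)/m$ is jointly convex for $m\ge1$, and by rescaling $m$, for all $m>0$.

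Given $t_1,t_2\in(0,1]$, take $m_i=\sqrt{g(t_i)}+\varepsilon$. Let $\bar t$ and $\bar m$ be the convex combinations with weights $\lambda_1,\lambda_2$. Then
$$
g(\bar t)\le\bar m\sum_i\lambda_i\frac{g(t_i)}{m_i}\le\bar m^2.
$$
Letting $\varepsilon\downarrow0$ shows that $\sqrt g$ is convex on $(0,1]$, and by continuity on $[0,1]$. ∎
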